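\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\lgg}{\log_2}
\newcommand{\Ent}{\mathrm H}
\newcommand{\Rmax}{R_{\max}}

\title{A Short Proof of the Gallager-Type Redundancy Bound for Binary Fano Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary Fano code is obtained by cutting a sorted list of probabilities
as evenly as possible and recursing on both parts. Szewczyk proved in 2026
that, for every finite source with at least two symbols, its redundancy
$R$ is less than an explicit seven-piece function $U$ of the largest
probability $p_1$. We give a short, self-contained proof of this theorem,
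with the same pieces and constants. A change of variables reduces the
comparisons between competing bounds to endpoint values of convex
functions that do not depend on $p_1$. The proof needs one induction and
seven numerical inequalities. We also show by examples that the supremum
of $R$ for given $p_1$ is discontinuous at $p_1=\tfrac13$ and at
$p_1=\tfrac12$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Fano coding and its redundancy}

\IEEEPARstart{F}{ano's} method \cite{Shannon48,Fano49} builds a binary
prefix code from the root down. It lists the probabilities in the order
$p_1\ge\dots\ge p_n>0$, cuts the list where the two parts are closest in
mass, and spends one bit to tell the parts apart. Both parts are then
treated alike. The redundancy $R$ is the amount by which the expected
codeword length exceeds the entropy.

For Huffman codes, Gallager \cite{Gallager78} bounded the redundancy by
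$p_1+\sigma$, where $\sigma=1-\lgg e+\lgg\lgg e\approx0.0861$, and
Manstetten \cite{Manstetten92} found the best bound in terms of $p_1$.
Trees built by balancing masses were analyzed by Rissanen
\cite{Rissanen73} and Horibe \cite{Horibe77}. For binary Fano codes,
Kraj\v{c}i, Liu, Mike\v{s}, and Moser \cite{Krajci15} obtained
$R\le1-p_n$. Larger code alphabets are treated in \cite{CicaleseRossi20}.

The first bound for Fano codes in terms of $p_1$ is Szewczyk's inequality
$R<U(p_1)$ \cite[Theorem~1]{Szewczyk26}. Its proof, the only one we know
of, uses two inductions, a maximization over a three-dimensional
polytope, eleven auxiliary curves, and a list of forty numerical
inequalities.

\subsection{Main result}

We give a shorter proof of that inequality and add one observation on its
sharpness.
\begin{itemize}
\item Every source with $n\ge2$ symbols has $R<U(p_1)$, with $U$ exactly
as in \cite{Szewczyk26} (Theorem~\ref{thm:main}). Ties between cuts may
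be broken in any way. No earlier result on Fano codes is assumed.
\item The supremum of $R$ for given $p_1$ is discontinuous at $\tfrac13$
and $\tfrac12$ (Proposition~\ref{prop:jumps}). It was conjectured in
\cite{Szewczyk26} to be continuous.
\end{itemize}

\subsection{Motivation}

We keep the framework of \cite{Szewczyk26}: the sum over the nodes of the
tree, the imbalance bound, the expansion of the top two levels, the use
of convexity, and an induction hypothesis that contains a multiple of
$p_n$. Three changes remove most of the case analysis. Let
$C=4-\tfrac53\lgg5$.

First, we prove the affine bound $p_1+C$ and the bound on
$[\tfrac13,\tfrac12)$ in the same induction, both for $R+(1+C)p_n$. The
second bound then settles the hardest case of the first. With the
coefficient $1+C$, one-symbol blocks also satisfy the hypothesis.

Second, when symbol $1$ has depth two, we bound the redundancy of its
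sibling block by the mass of that block minus its last probability. This
looks crude, but the subtracted term pays for the first probability of
the next block. So the sibling block never has to be split.

Third, we write $R=1+p_1-h(p_1)+(1-p_1)\rho$, where $h$ is the binary
entropy, and estimate $\rho$. In these units three of the seven pieces
are values of one convex function $g$, and a fourth is a line. Curves no
longer have to be compared pair by pair.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:struct} contain the notation and
the lemmas. Section~\ref{sec:main} states the theorem, and
Sections~\ref{sec:half} to~\ref{sec:quarter} complete its proof.
Section~\ref{sec:disc}, on which the proof does not depend, concerns
lower bounds.

\section{Model}\label{sec:model}

A \emph{source} is a list $p_1\ge\dots\ge p_n>0$ with sum $1$. We allow
$n=1$. A \emph{block} is an interval of indices $B=\{i,\dots,j\}$, and
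its \emph{mass} is $M_B=p_i+\dots+p_j$.

\begin{definition}[Binary Fano code]
The root of a Fano tree is $\{1,\dots,n\}$, and its leaves are the
one-symbol blocks. Any other node $B=\{i,\dots,j\}$ has children
$B_L=\{i,\dots,k\}$ and $B_R=\{k+1,\dots,j\}$, where the \emph{cut}
$k\in\{i,\dots,j-1\}$ is any minimizer of the \emph{imbalance}
$\delta_B:=|M_{B_L}-M_{B_R}|$.
\end{definition}

\subsection{Length, entropy, redundancy}

For nonnegative numbers with any sum, put
$\Ent(x_1,\dots,x_r):=-\sum_i x_i\lgg x_i$, where $0\lgg0=0$. Let
$h(x):=\Ent(x,1-x)$. By \emph{grouping} we mean the identity
\[
  \Ent(x,y)=\Ent(x+y)+(x+y)\,h\bigl(\tfrac{x}{x+y}\bigr).
\]
Since $\Ent$ is concave, an affine function minus $\Ent$ of affine
arguments is convex. Every convexity claim below follows from this.

If leaf $i$ has depth $\ell_i$, the redundancy is
\[
  R:=\sum_{i=1}^np_i\ell_i-\Ent(p_1,\dots,p_n).
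\]
The subtree at a node $B$ is a Fano tree for the source obtained by
dividing the probabilities in $B$ by $M_B$. Let $R_B$ be $M_B$ times the
redundancy of that tree. At a leaf, $R_B=0$.

\subsection{Recursion}

The function $f(t):=1-h(\tfrac{1+t}2)$ is convex and nonnegative, with
$f(0)=0$ and $f(1)=1$. Hence, for $0<s\le1$,
\begin{equation}\label{eq:chord}
  f(t)\le\frac{f(s)}s\,t\qquad(0\le t\le s).
\end{equation}
In particular $f$ is nondecreasing on $[0,1]$ and $f(t)\le t$.

\begin{lemma}[Recursion]\label{lem:rec}
At every internal node $B$,
\[
  R_B=M_B\,f(\delta_B/M_B)+R_{B_L}+R_{B_R}.
\]
The first summand, the \emph{term} of $B$, is at most $\delta_B$.
\end{lemma}

\begin{proof}
Rescale so that $M_B=1$. The expected length exceeds the mass-weighted
average of those of the children by $1$. By grouping, the entropy exceeds
the corresponding average by $h(M_{B_L})$. The difference is
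$f(\delta_B)\le\delta_B$.
\end{proof}

\subsection{Constants and numerical inequalities}

Let
\[
  C:=4-\tfrac53\lgg5\approx0.13012,\qquad K:=\tfrac{1+C}2\approx0.56506,
\]
and define two convex functions and a constant by
\begin{align*}
  g(u)&:=2u+C(1-u)-h(u) &&(0\le u\le1),\\
  m(u)&:=2-2u-\Ent(u,u,1-2u) &&(0\le u\le\tfrac12),\\
  \gamma&:=\tfrac83-\lgg3-\tfrac59\lgg5 .
\end{align*}
Expanding the logarithms gives the exact identities
\begin{gather}
  f(\tfrac13)+\tfrac53f(\tfrac15)=C,\label{eq:C}\\
  g(\tfrac16)=\tfrac{1+2K}3-h(\tfrac13)=\gamma,\label{eq:gamma}\\
  g(\tfrac13)=\gamma+\tfrac C3,\qquad
  m(\tfrac13)=\gamma-\tfrac C3 .\label{eq:third}
\end{gather}
Also $g(\tfrac12)=K-\tfrac12$ and $m(\tfrac12)=0$. Table~\ref{tab:num}
lists the numerical inequalities. The last two serve only to put two
breakpoints of $U$ in order.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\caption{Numerical inequalities, with both sides rounded to five decimals.}
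\label{tab:num}
\centering
\begin{tabular}{@{}llrr@{}}
\toprule
label & inequality & left side & right side\\
\midrule
(N1) & $f(\tfrac16)<\tfrac16C$ & $0.02013$ & $0.02169$\\
(N2) & $f(\tfrac13)<\tfrac23C$ & $0.08170$ & $0.08675$\\
(N3) & $g(\tfrac14)<\gamma$ & $-0.21369$ & $-0.20826$\\
(N4) & $\tfrac12(K-1)<\gamma$ & $-0.21747$ & $-0.20826$\\
(N5) & $\gamma<K-\tfrac34$ & $-0.20826$ & $-0.18494$\\
\midrule
(N6) & $g(0.2655)<\gamma$ & $-0.20836$ & $-0.20826$\\
(N7) & $m(0.469)<\gamma$ & $-0.21133$ & $-0.20826$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Bounds on $g$]\label{lem:g}\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If $0\le v\le\tfrac16$ and $v\le u\le\tfrac14$, then
$g(u)\le g(v)$.
\item[\textup{(ii)}] If $\tfrac14\le u\le\tfrac12$, then $g(u)\le K-1+u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $g(\tfrac16)>g(\tfrac14)$ by (N3), so convexity forces
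$g(v)\ge g(\tfrac16)$. Thus the maximum of $g$ on $[v,\tfrac14]$ is at $v$.

(ii) The inequality holds at $\tfrac14$ by (N3) and (N5), and it is an
equality at $\tfrac12$. Convexity gives the rest.
\end{proof}

\section{Properties of Fano Splits}\label{sec:struct}

\begin{lemma}[Imbalance bound]\label{lem:key}
If a node $B=\{i,\dots,j\}$ has cut $k$, then $\delta_B\le p_k$. If
$k>i$, then $M_B\ge2p_i+p_k$. In particular, $p_i\ge M_B/2$ implies $k=i$.
\end{lemma}

\begin{proof}
Let $D=M_{B_L}-M_{B_R}$. Shifting the cut by one position turns $D$ into
$D-2p_k$ or $D+2p_{k+1}$. Neither has smaller absolute value than $D$,
even if the shift empties a child, since the absolute value is then
$M_B$. So $-p_{k+1}\le D\le p_k$, and $|D|\le p_k$. If $k>i$, then
$2(p_i+p_k)-M_B\le D\le p_k$.
\end{proof}

The first bound of the next lemma is that of \cite{Krajci15}. The second
is a small variation, for which we claim no novelty.

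\begin{lemma}\label{lem:univ}
Every node $B=\{i,\dots,j\}$ has $R_B\le M_B-p_j$. If $i<j$, then
$R_B\le M_B-2p_j$.
\end{lemma}

\begin{proof}
Each $r\in\{i,\dots,j-1\}$ is the cut of exactly one node of the subtree
at $B$. The term of that node is at most $p_r$ by Lemmas~\ref{lem:rec}
and~\ref{lem:key}. Summing gives the first bound. If $i<j$, some node is a
pair $\{r,r+1\}$. Its term is at most $p_r-p_{r+1}\le p_r-p_j$, which
saves another $p_j$.
\end{proof}

From now on $p:=p_1$. For $n\ge2$, let $k$ be the cut of the root, let
$B_L$ and $B_R$ be its children, and put $a:=M_{B_L}$ and
$\delta:=|2a-1|$. The change of variables is
\[
  w:=\frac{1-2p}{1-p},\qquad \Phi(\rho):=1+p-h(p)+(1-p)\rho .
\]
Here $w$ is strictly decreasing in $p$, and $\Phi$ is strictly increasing
in $\rho$. For every $y$,
\begin{equation}\label{eq:shift}
  1-h(p)+(1-p)y=\Phi(y-1+w).
\end{equation}
The quantity estimated in the induction is
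\[
  T:=R+(1+C)p_n>R .
\]
For a node $B=\{i,\dots,j\}$ we likewise put $T_B:=R_B+(1+C)p_j$, which
is $M_B$ times the value of $T$ for the rescaled block.

\begin{lemma}[The top two levels]\label{lem:two}
Let $p\ge\tfrac14$ and $k\ge2$. Put $L'=\{2,\dots,k\}$ and
$u=M_{L'}/(1-p)$. Then $\delta=(1-p)|2u-w|$, $\tfrac w3\le u\le w$, and
\begin{equation}\label{eq:two}
  R=\Phi\bigl(u-h(u)\bigr)+R_{L'}+R_{B_R}.
\end{equation}
If moreover $T_{B_R}\le p_k+C(1-a)$, then
\begin{align}
  T&\le\Phi(g(u)),\label{eq:g}\\
  T&\le\Phi(g(u))-p_k\qquad\text{if }k\ge3.\label{eq:gk}
\end{align}
\end{lemma}

\begin{proof}
Since $a=p+(1-p)u$, we have $2a-1=(1-p)(2u-w)$. So
$\delta\le p_k\le M_{L'}$ gives $|2u-w|\le u$, that is,
$\tfrac w3\le u\le w$.

The children of $B_L$ are $\{1\}$ and $L'$. Otherwise Lemma~\ref{lem:key}
at $B_L$ would give $a\ge2p+p_k\ge\tfrac12+p_k$, and hence
$\delta\ge2p_k$, which is impossible. By grouping, the terms of the root
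and of $B_L$ add up to
\[
  1+a-\Ent(p,a-p,1-a)=\Phi\bigl(u-h(u)\bigr).
\]
This proves \eqref{eq:two}, which remains true with $T$ and $T_{B_R}$ in
place of $R$ and $R_{B_R}$. Now substitute
\[
  R_{L'}\le(1-p)u-p_k,\quad T_{B_R}\le p_k+C(1-p)(1-u).
\]
The first of these is Lemma~\ref{lem:univ}, and the second is the
assumption. The two occurrences of $p_k$ cancel, leaving \eqref{eq:g}.
For $k\ge3$, the second bound of Lemma~\ref{lem:univ} gives \eqref{eq:gk}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Bound pieces}

The seven functions of \cite{Szewczyk26} are
\begin{align*}
  U_1(p)&:=p+C,\\
  U_2(p)&:=\tfrac32+\tfrac C2-p-\Ent(p,\tfrac12-p),\\
  U_3(p)&:=\tfrac{4+2p}3+\tfrac{2(1-p)}3K
     -\Ent\bigl(p,\tfrac{1-p}3,\tfrac{2(1-p)}3\bigr),\\
  U_4(p)&:=3-3p-\Ent(p,p,p,1-3p),\\
  U_5(p)&:=1-h(p)+(1-p)K,\\
  U_6(p)&:=\tfrac{5-p}3+\tfrac{2-p}3C
     -\Ent\bigl(p,\tfrac{1-2p}3,\tfrac{2-p}3\bigr),\\
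  U_7(p)&:=2-p-h(p).
\end{align*}
All are convex. We omit the argument when it is $p$. By grouping,
\begin{align*}
  \Phi\bigl(g(\tfrac x{1-p})\bigr)&=1+p+2x+C(1-p-x)\\
  &\qquad-\Ent(p,x,1-p-x).
\end{align*}
Taking $x=\tfrac{1-2p}2$ and $x=\tfrac{1-2p}3$ gives the first line of
\begin{equation}\label{eq:forms}
\begin{gathered}
  U_2=\Phi\bigl(g(\tfrac w2)\bigr),\qquad U_6=\Phi\bigl(g(\tfrac w3)\bigr),\\
  U_3=\Phi(\gamma),\qquad U_4=\Phi\bigl(m(1-w)\bigr),\\
  U_5=\Phi(K-1+w).
\end{gathered}
\end{equation}
The second line follows by grouping, using \eqref{eq:gamma} and
$1-w=\tfrac p{1-p}$. The third is \eqref{eq:shift}.

\begin{lemma}[Breakpoints]\label{lem:break}
On $[\tfrac14,\tfrac13]$ the equations $U_2=U_3$ and $U_3=U_4$ have unique
solutions $b_1$ and $b_2$, and $\tfrac14<b_1<b_2<\tfrac13$. On
$[\tfrac13,\tfrac12]$ the equation $U_5=U_6$ has a unique solution $b_3$,
which is interior. The maximum of $U_2,U_3,U_4$ is $U_2$ on
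$[\tfrac14,b_1]$, $U_3$ on $[b_1,b_2]$, and $U_4$ on $[b_2,\tfrac13]$. The
maximum of $U_5,U_6$ is $U_5$ on $[\tfrac13,b_3]$ and $U_6$ on
$[b_3,\tfrac12]$.
\end{lemma}

\begin{proof}
The points $p=\tfrac14,\tfrac13,\tfrac12$ correspond to
$w=\tfrac23,\tfrac12,0$. By \eqref{eq:forms}, $U_2-U_3$ and $U_4-U_3$ have
the signs of $g(\tfrac w2)-\gamma$ and $m(1-w)-\gamma$, which are convex
in $w$. These signs are $+,-$ at $w=\tfrac23$ by \eqref{eq:third}, and
$-,+$ at $w=\tfrac12$ by (N3) and $\gamma<0$. So each function has exactly
one zero. Both are negative at $w=0.531$ by (N6) and (N7), so $b_1<b_2$.

Next, $U_5-U_6$ has the sign of $K-1+w-g(\tfrac w3)$. This is strictly
increasing in $w\in[0,\tfrac12]$ by Lemma~\ref{lem:g}(i). It equals $-K$
at $w=0$ and is positive at $w=\tfrac12$ by (N5).
\end{proof}

\subsection{Main theorem}

\begin{theorem}[Szewczyk \cite{Szewczyk26}]\label{thm:main}
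Every binary Fano code for a source with $n\ge2$ symbols and largest
probability $p$ satisfies
\[
  R<U(p):=\begin{cases}
    U_1(p)&\text{if }0<p<\tfrac14,\\
    U_2(p)&\text{if }\tfrac14\le p\le b_1,\\
    U_3(p)&\text{if }b_1\le p\le b_2,\\
    U_4(p)&\text{if }b_2\le p<\tfrac13,\\
    U_5(p)&\text{if }\tfrac13\le p\le b_3,\\
    U_6(p)&\text{if }b_3\le p<\tfrac12,\\
    U_7(p)&\text{if }\tfrac12\le p<1.
  \end{cases}
\]
\end{theorem}

\begin{corollary}[\cite{Szewczyk26}]\label{cor:cap}
Every source has $R<p+C$, and $R<K$ if $p<\tfrac12$. Also $U<1$ on $(0,1)$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}}

Theorem~\ref{thm:half} covers $p\ge\tfrac12$. Since $R<T$, parts (a) and
(c) of Theorem~\ref{thm:aff} cover $p<\tfrac14$ and
$\tfrac13\le p<\tfrac12$. Theorem~\ref{thm:quarter} covers
$\tfrac14\le p<\tfrac13$. Lemma~\ref{lem:break} identifies the maxima in
these theorems with $U$. \qed

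\section{Largest Probability at Least One Half}\label{sec:half}

\begin{theorem}\label{thm:half}
If $\tfrac12\le p<1$, then $R<U_7(p)$.
\end{theorem}

\begin{proof}
We argue as in \cite{Szewczyk26}. Lemma~\ref{lem:key} gives $k=1$, so
$R=1-h(p)+R_{B_R}$. Lemma~\ref{lem:univ} gives $R_{B_R}<1-p$.
\end{proof}

\section{The Affine Bound and the Range $\tfrac13\le p_1<\tfrac12$}
\label{sec:affine}

\subsection{Statement}

Let $\psi(t):=(1-3C)t+2C$. This is the increasing line through
$(\tfrac13,\tfrac13+C)$ and $(\tfrac12,K)$. It lies above $t+C$ for
$t<\tfrac13$ and below $t+C$ for $t>\tfrac13$.

\begin{theorem}\label{thm:aff}
For every source with $n\ge1$ symbols:
\begin{enumerate}
\item[\textup{(a)}] $T\le p+C$;
\item[\textup{(b)}] if $p<\tfrac12$, then $T\le\psi(p)<K$;
\item[\textup{(c)}] if $\tfrac13\le p<\tfrac12$, then $T\le\max(U_5,U_6)$.
\end{enumerate}
\end{theorem}

\subsection{The induction}

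\begin{proof}[Proof of Theorem~\ref{thm:aff}]
The function $\max(U_5,U_6)$ is convex. At $\tfrac12$ it equals $K$. At
$\tfrac13$ it equals $U_5(\tfrac13)=f(\tfrac13)+\tfrac{1+C}3$ by
Lemma~\ref{lem:break}, and this is less than $\tfrac13+C$ by (N2). Hence
\begin{equation}\label{eq:psi}
  \max(U_5,U_6)\le\psi(p)\qquad(\tfrac13\le p\le\tfrac12).
\end{equation}
So on $[\tfrac13,\tfrac12)$ part (c) implies (a) and (b). For
$p<\tfrac13$ part (a) implies (b). Thus only one inequality has to be
proved in each range.

We use strong induction on $n$. For $n=1$ we have $T=1+C=p+C$. Let
$n\ge2$. Lemma~\ref{lem:rec} and part (a) for the children give
\begin{gather}
  T=f(\delta)+R_{B_L}+T_{B_R},\label{eq:Trec}\\
  T_{B_L}\le p+Ca,\qquad T_{B_R}\le p_{k+1}+C(1-a).\label{eq:IH}
\end{gather}

\medskip\noindent\textit{Case $p\ge\tfrac12$.}
Here $k=1$ and $f(\delta)\le2p-1$, so $T\le2p-1+p_2+C\le p+C$.

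\medskip\noindent\textit{Case $p<\tfrac13$.}
By \eqref{eq:Trec}, \eqref{eq:IH} and $p_{k+1}\le p_k$, part (a) follows
from
\begin{equation}\label{eq:goal}
  f(\delta)+R_{B_L}+p_k\le p+Ca .
\end{equation}
If $\delta\le\tfrac16$, then $f(\delta)\le C\delta\le Cp_k$ by
\eqref{eq:chord} and (N1). The left side of \eqref{eq:goal} is then at
most $T_{B_L}$, and \eqref{eq:IH} applies.

Let $\delta>\tfrac16$. From $k\delta\le kp_k\le a\le\tfrac{1+\delta}2$ we
get $\delta\le\tfrac ak$ and $\delta\le\tfrac1{2k-1}$, so $k\le3$. Also
$k\ne1$, because $1-2p>p$. By \eqref{eq:chord},
\[
  f(\delta)\le\tfrac{2k-1}k\,f\bigl(\tfrac1{2k-1}\bigr)\,a .
\]
For $k=2$ this is at most $Ca$ by (N2), and $R_{B_L}\le p-p_2$. So
\eqref{eq:goal} holds. For $k=3$ we have $p_2+p_3\ge2\delta>p$, so cutting
$B_L$ after symbol $1$ gives the imbalance $a-2p\le\tfrac a3$. The term of
$B_L$ is therefore at most $af(\tfrac13)$. The only internal node below
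$B_L$ is a pair, whose term is at most $p-p_3$. Hence
\[
  f(\delta)+R_{B_L}+p_3\le p+\bigl(\tfrac53f(\tfrac15)+f(\tfrac13)\bigr)a,
\]
which is \eqref{eq:goal} by \eqref{eq:C}.

\medskip\noindent\textit{Case $\tfrac13\le p<\tfrac12$.}
Now $0<w\le\tfrac12$. If $k=1$ and $p_2<\tfrac{1-p}2$, then part (b) for
$B_R$ gives $T\le1-h(p)+(1-p)K=U_5$. We claim that in all other cases
there is a $u\in[\tfrac w3,\tfrac12]$ with
\begin{equation}\label{eq:claim}
  T\le\Phi\bigl(g(u)+\min(0,w-u)\bigr).
\end{equation}
For $k\ge2$ this is \eqref{eq:g}, whose assumption holds by \eqref{eq:IH}.

Let $k=1$ and $p_2\ge\tfrac{1-p}2$. Since $p_2\le p<1-p$, the node $B_R$
is internal. By Lemma~\ref{lem:key} its children are $\{2\}$ and
$F=\{3,\dots,n\}$. Put $u=M_F/(1-p)$. Then $w\le u\le\tfrac12$, because
$p\ge p_2\ge\tfrac{1-p}2$. Lemma~\ref{lem:univ} and $p_n\le p_2$ give
$T_F\le M_F+Cp_2$. So, by Lemma~\ref{lem:rec} and \eqref{eq:shift},
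\begin{align*}
  T&\le1-h(p)+(1-p)\bigl(1-h(u)+u+C(1-u)\bigr)\\
   &=\Phi\bigl(g(u)+w-u\bigr).
\end{align*}
This proves the claim.

If $u\le\tfrac14$, then \eqref{eq:claim} and Lemma~\ref{lem:g}(i) give
$T\le\Phi(g(\tfrac w3))=U_6$. If $u\ge\tfrac14$, then \eqref{eq:claim} and
Lemma~\ref{lem:g}(ii) give $T\le\Phi(K-1+w)=U_5$. This proves (c).
\end{proof}

\section{The Range $\tfrac14\le p_1<\tfrac13$}\label{sec:quarter}

\begin{theorem}\label{thm:quarter}
If $\tfrac14\le p<\tfrac13$, then $R<\max(U_2,U_3,U_4)$.
\end{theorem}

\begin{proof}
Write $R=\Phi(\rho)$. By \eqref{eq:forms} we must show
\[
  \rho<\max\bigl\{g(\tfrac w2),\ \gamma,\ m(1-w)\bigr\}.
\]
Here $\tfrac12<w\le\tfrac23$, and $k\ge2$ because $1-2p>p$. Let $u$ be as
in Lemma~\ref{lem:two}. Both \eqref{eq:g} and \eqref{eq:gk} are available,
by Theorem~\ref{thm:aff}(a) for $B_R$.

\medskip\noindent\textit{Case $u\le\tfrac w2$.}
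Since $u\ge\tfrac w3>\tfrac16$ and $g(\tfrac16)=\gamma$, \eqref{eq:g} and
convexity give $\rho<g(u)\le\max\{\gamma,g(\tfrac w2)\}$.

\medskip\noindent\textit{Case $u>\tfrac w2$ and $k\ge3$.}
We have $(1-p)(2u-w)=\delta\le p_k\le\tfrac12M_{L'}$. So
$2u-w\le\tfrac u2$, and $u\le\tfrac23w<\tfrac12$. The function
$g(u)-2u=C(1-u)-h(u)$ decreases on $[0,\tfrac12]$. Hence \eqref{eq:gk}
gives
\[
  \rho<g(u)-2u+w\le g(\tfrac w2).
\]

\medskip\noindent\textit{Case $u>\tfrac w2$ and $k=2$.}
Now $u=p_2/(1-p)$, so $\tfrac14<u\le1-w<\tfrac12$. Let $R'$ and $q$ be the
redundancy and the largest probability of the rescaled block $B_R$. By
\eqref{eq:two} and $p_3\le p_2$,
\[
  \rho=u-h(u)+(1-u)R',\qquad q\le Q:=\tfrac u{1-u}<1 .
\]

Suppose $u<\tfrac13$. Then $Q<\tfrac12$, and Theorem~\ref{thm:aff}(b)
gives $R'<\psi(Q)$. This says $\rho<g(u)+C(1-4u)$. The right side is
convex in $u$. It is less than $\gamma$ at $\tfrac14$ by (N3), and it
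equals $\gamma$ at $\tfrac13$ by \eqref{eq:third}. So $\rho<\gamma$.

Suppose $u\ge\tfrac13$. Then $R'<\max\{K,U_7(Q)\}$. For $q<\tfrac12$ this
follows from Theorem~\ref{thm:aff}(b). For $q\ge\tfrac12$ it follows from
Theorem~\ref{thm:half}, since $U_7$ is convex and
$U_7(\tfrac12)=\tfrac12<K$. Grouping gives
$u-h(u)+(1-u)U_7(Q)=m(u)$, so
\[
  \rho<\max\bigl\{u-h(u)+(1-u)K,\ m(u)\bigr\}.
\]
Both entries are convex in $u$. The first equals $\gamma$ at $\tfrac13$ by
\eqref{eq:gamma} and $\tfrac{K-1}2$ at $\tfrac12$, so it is at most
$\gamma$ by (N4). The second is at most the larger of $m(\tfrac13)$ and
$m(1-w)$, and $m(\tfrac13)<\gamma$ by \eqref{eq:third}.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
The bounds on $R$ follow from Theorem~\ref{thm:aff}(a) and (b). Clearly
$U<1$ on $(0,\tfrac14)$. On $[\tfrac14,\tfrac13)$ the numbers
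$g(\tfrac w2)$, $\gamma$ and $m(1-w)$ are at most $0$, by convexity and
their values at $w=\tfrac12$ and $w=\tfrac23$. So $U\le1+p-h(p)<1$ there,
as $h(p)\ge2p$. On $[\tfrac13,\tfrac12)$ we have $U<K$ by \eqref{eq:psi}.
On $[\tfrac12,1)$ we have $U=1-p+f(2p-1)\le p<1$.
\end{proof}

\section{Lower Bounds and Discussion}\label{sec:disc}

Let $\Rmax(t)$ be the supremum of $R$ over all sources with $p_1=t$. The
redundancies computed below do not depend on how ties are broken.

\subsection{Exactness}

We recall two families from \cite{Szewczyk26}. Let
$0<\varepsilon<\tfrac12$. For $\tfrac12\le t<1$ and $r=1-t$, the source
$(t,r(1-\varepsilon),r\varepsilon)$ has lengths $1,2,2$ and redundancy
$U_7(t)-rh(\varepsilon)$. For $\tfrac14\le t<\tfrac13$ and $r=1-3t$, the
source $(t,t,t,r(1-\varepsilon),r\varepsilon)$ has lengths $2,2,2,3,3$ and
redundancy $U_4(t)-rh(\varepsilon)$. Letting $\varepsilon\to0$ and using
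Theorem~\ref{thm:main}, we see that $\Rmax=U$ on $[b_2,\tfrac13)$ and on
$[\tfrac12,1)$, and that the supremum is not attained there.

\subsection{Discontinuities}

\begin{proposition}\label{prop:jumps}
With $c=f(\tfrac13)=\tfrac53-\lgg3$,
\begin{align*}
  \liminf_{t\uparrow1/2}\Rmax(t)&\ge\tfrac{1+c}2>\tfrac12=\Rmax(\tfrac12),\\
  \liminf_{t\downarrow1/3}\Rmax(t)&\ge\tfrac{1+4c}3>\tfrac13+c
   =\lim_{t\uparrow1/3}\Rmax(t).
\end{align*}
\end{proposition}

\begin{proof}
The two equalities are the values $U_7(\tfrac12)$ and $U_4(\tfrac13)$. Fix
$t\in(\tfrac13,\tfrac12)$. Let $N=3\cdot2^j$ be large, put
$\varepsilon=\tfrac1{2N}$, and consider the source
\[
  (t,\ \tfrac12-t-\varepsilon,\ \varepsilon,\dots,\varepsilon)
\]
with $N+1$ copies of $\varepsilon$. Its root has cut $3$ and imbalance
$0$. The right child is halved exactly until only triples remain, so it
contributes $\tfrac c2$. The rescaled left child belongs to the first
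family above. Hence $R\to\tfrac12(U_7(2t)+c)$ as $j\to\infty$. Since
$U_7(1)=1$, the first line follows.

We have thus found sources $\mathbf s$ with $s_1\uparrow\tfrac12$ whose
redundancy tends to $\tfrac{1+c}2$. For fixed $t\in(\tfrac13,\tfrac12)$
the list $(t,(1-t)\mathbf s)$ is sorted. Its cut at $1$ has imbalance
$1-2t$. At the cut $2$, the left mass minus the right mass tends to
$t>1-2t$, and at later cuts it is larger still. So the root eventually has
cut $1$, and
\[
  \Rmax(t)\ge1-h(t)+(1-t)\tfrac{1+c}2 .
\]
Letting $t\downarrow\tfrac13$ gives the second line.
\end{proof}

\subsection{Comparison with Gallager's bound}

By Proposition~\ref{prop:jumps} and Corollary~\ref{cor:cap}, the supremum
of $R-p_1$ over all sources lies between $\tfrac43c\approx0.1089$ and
$C\approx0.1301$. In particular, the Huffman bound $p_1+\sigma$ fails for
some Fano codes. We have not determined this supremum.

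\end{document}
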